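\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tN}{\widetilde N}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Accuracy Thresholds for Whitening and\\ Identifying Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

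\begin{abstract}
The weights of a network $f(x)=\sum_{i=1}^m g_i(\langle a_i,x\rangle)$ on $\R^m$ can be recovered from the span of the matrices $a_i\otimes a_i$, which is estimated from Hessians of $f$. The known guarantee needs an error $\eta\lesssim\kappa^{-2}$, where $\kappa$ measures the conditioning of the weights. We ask how large $\eta$ may be if one can change coordinates and estimate the space again, always with the same worst-case accuracy. There are two thresholds, and neither depends on $\kappa$. An explicit iteration whitens arbitrary independent weights in $O(\log\kappa)$ rounds if $\eta<\sqrt{2/(m+12)}$, while every procedure that leaves orthonormal weights at rest fails for $\eta\ge\sqrt{2/m}$. For unrestricted procedures and $m\ge4$ the threshold is exactly $1/\sqrt2$. Below it the weights can be identified to any precision $\varepsilon$ in $O(m^5\log(m\kappa/\varepsilon))$ rounds, and from $1/\sqrt2$ on even whitening is impossible. For exact data the undamped iteration converges globally and cubically. For random errors the iteration tolerates any fixed $\eta<1$ in large dimension.
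\end{abstract}

{\bf AMS subject classification (MSC 2020):} 68T07, 65D15, 15A69, 65F35

\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}

Consider a shallow network $f(x)=\sum_{i=1}^m g_i(\langle a_i,x\rangle)$ on $\R^m$ with linearly independent unit weights. Let $A$ be the matrix with columns $a_i$ and put $\kappa=\|A^{-1}\|$. All Hessians of $f$ belong to
\[
\A=\spn\{a_i\otimes a_i: i=1,\dots,m\}.
\]
Fornasier, Vyb\'\i ral and Daubechies \cite{FVD} reduce networks with more inputs than neurons to this case, estimate $\A$ from samples, and extract the weights from the estimate. Their last step needs nearly orthonormal weights. This is arranged by \emph{whitening}, which replaces $f$ by $f(W^T\cdot)$ for a suitable $W$. The new network has weights $Wa_i$ and Hessian space $W\A W^T$.

In \cite[Section 8.4]{FVD} estimation and whitening are repeated, with the same accuracy in each round. The weights are observed to improve from round to round, and this is left unexplained. The experiment suggests a broader question.
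\begin{quote}
\emph{How inaccurate may the Hessian space be, if we are allowed to change coordinates and estimate it again?}
\end{quote}
We study it in the model that underlies \cite[Algorithm 8.1]{FVD}.

\begin{dfn}\label{def:query}
A \emph{query} is an invertible $m\times m$ matrix $W$. An \emph{answer of accuracy $\eta$} is any $m$-dimensional space $\tA$ of symmetric matrices with
\[
d(\tA,W\A W^T):=\|P_{\tA}-P_{W\A W^T}\|_{F\to F}\le\eta .
\]
Queries may depend on earlier answers. Answers may be chosen by an adversary.
\end{dfn}

Here $P_V$ is the orthogonal projection onto $V$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $x\otimes y=xy^T$, $x\odot y=(xy^T+yx^T)/2$ and $\one=(1,\dots,1)^T$. The symbol $\lesssim$ hides absolute constants.

Let $b_1,\dots,b_m$ be the dual basis, $\langle b_i,a_j\rangle=\delta_{ij}$, and let $\theta_i\in[0,\pi/2)$ be the angle between $a_i$ and $b_i$. Then $\cos\theta_i\ge1/\kappa$ is the distance of $a_i$ from the span of the other weights. All angles vanish exactly when the weights are orthogonal. As in \cite{FVD}, $\mathcal S$ is the Frobenius distance of $A$ from the orthogonal matrices. After a change of coordinates, both quantities refer to the normalized weights.

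\subsection{Whitening and scaling algorithms}

The whitening matrix of \cite{FVD} is the inverse square root of a positive definite element of $\tA$. If this element has unit Frobenius norm and smallest eigenvalue $\gamma>\eta$, then \cite[Theorem 8.3]{FVD} gives $\mathcal S\le\sqrt2\eta/\gamma$. In $\A$ itself one always has $\gamma\le\kappa^{-2}$, so the bound is useful only for $\eta\lesssim\kappa^{-2}$. Repeating this rule does not remove the restriction, see Remark \ref{rem:old}.

Whitening in tensor decomposition has a similar dependence on the smallest singular value \cite[Section 3.5.3]{JGKA}. Later work on the recovery of rank-one matrices from a perturbed span covers more neurons and more layers, under frame or incoherence conditions on the weights \cite{FFKR,FKMR,FKR,KKP}. The query algorithm of Liu \cite{Liu} works with noisy function values and assumes pairwise separated weights. We know of no earlier guarantee in which the admissible error of the Hessian space is independent of the geometry of the weights.

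Our iteration is a damped, symmetric form of operator and tensor scaling \cite{BGOWW,Gur}. The general theory of these algorithms assumes an exactly known input and bounds the number of steps by a polynomial in the dimension, the bit size and the inverse precision. Removing a condition number by $O(\log\kappa)$ coarse corrections is also a known idea, for instance in private covariance estimation \cite{KLSU}. The new ingredient here is an inequality for each single angle $\theta_i$. It gives a dimension-free rate and the sharp tolerance to errors.

\subsection{Outline of the approach}

\begin{itemize}
\item[1.] ({\bf Sum of squares}) For an orthonormal basis $B_1,\dots,B_m$ of $\tA$ we form
\[
N(\tA)=B_1^2+\dots+B_m^2 .
\]
If $\theta_i$ is large, this quadratic form is larger in the direction of $a_i$ than in that of $b_i$. Contracting where it is large therefore reduces all large angles at once (Section \ref{sec:white}).
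\item[2.] ({\bf Magnification}) In suitably distorted coordinates, $\A$ is essentially described by a single line. Any accuracy better than $45^\circ$ allows us to locate this line to arbitrary precision (Section \ref{sec:zoom}).
\item[3.] ({\bf Weight recovery}) These lines determine a quadratic map, and the dual weights are obtained from it by an eigenvalue problem (Section \ref{sec:ident}).
\item[4.] ({\bf Lower bounds}) We exhibit different systems of weights that admit the same answers (Section \ref{sec:lower}).
\end{itemize}

\subsection{Main results of the paper}

Call a deterministic procedure \emph{$K$-stationary} if, for the weights $e_1,\dots,e_m$ and exact answers, it only ever queries or returns matrices of condition number at most $K$. Both \cite[Algorithm 8.1]{FVD} and the following algorithm are $1$-stationary.

\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{algorithm}\label{alg:boot}
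Put $W_0=I$. For $k=0,1,\dots$:
\begin{itemize}
\item query $W_k$ and receive $\tA_k$;
\item put $W_{k+1}=(I+N(\tA_k))^{-1/2}\,W_k$.
\end{itemize}
\end{algorithm}
\end{minipage}}\medskip

\begin{thm}\label{thm:boot}
Let $m\ge2$ and $\delta=(m+12)\eta^2/2$. Let $\theta_i^{(k)}$ and $\mathcal S^{(k)}$ refer to the weights $W_ka_i$ produced by Algorithm \ref{alg:boot}.
\begin{itemize}
\item[(i)] If $\delta<1$, then for all $i$ and $k$
\[
\tan^2\theta_i^{(k)}\le\frac{2\delta}{1-\delta}+\Bigl(1-\frac{1-\delta}{6}\Bigr)^k\kappa^2 .
\]
\item[(ii)] If $\delta\le1/24$, then $(\mathcal S^{(k)})^2\le96\,m\eta^2+(11/12)^k\,m\kappa^2$.
\item[(iii)] If $\eta\ge K^2\sqrt{2/m}$, then for every $K$-stationary procedure there are weights and answers for which all angles stay arbitrarily close to $\pi/2$. If $\eta<\sqrt{2/m}$, no $1$-stationary procedure guarantees $\mathcal S<\eta\sqrt m/4$.
\end{itemize}
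\end{thm}

Thus the threshold for $1$-stationary procedures is $(1+O(1/m))\sqrt{2/m}$, and the limiting error in (ii) has the optimal order. The parameters $m=20$, $\eta=0.1$ of the experiment in \cite{FVD} give $\delta=0.16$, so (i) applies to them from any starting point. The identification result \cite[Theorem 6.5]{FVD} needs $4\mathcal S+\eta$ to be below a small multiple of $1/m$. By (ii), this holds after $O(\log(m\kappa))$ rounds when $\eta$ is a small multiple of $m^{-3/2}$, whatever $\kappa$ is.

A procedure that distorts the coordinates on purpose can tolerate far larger errors. It also has no limiting error.

\begin{thm}\label{thm:ident}
Let $m\ge4$ and let $\kappa$ be a known upper bound for $\|A^{-1}\|$.
\begin{itemize}
\item[(i)] Let $\eta<1/\sqrt2$ and $0<\varepsilon<1$. There is a randomized procedure which makes
\[
\lesssim\frac{m^5}{(1-2\eta^2)^2}\log\frac{m\kappa}{\varepsilon}
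\]
queries and, with probability at least $1-1/m$, returns all weights with error at most $\varepsilon$, up to signs and order. It uses only standard linear algebra on matrices of size polynomial in $m$.
\item[(ii)] Let $\eta\ge1/\sqrt2$ and $t>0$. For every randomized procedure returning a matrix $W$ there are weights and answers such that, with probability at least $1/2$, the weights $Wa_i$ have $\cos\theta_1\le\sqrt t$.
\end{itemize}
\end{thm}

For fixed $\eta$ the logarithmic dependence on $\kappa$ is optimal (Proposition \ref{prop:rounds}). Exact and randomly perturbed answers are treated in Theorems \ref{thm:exact} and \ref{thm:random}.

These results count queries in the sense of Definition \ref{def:query}. Answering a query from samples, as in \cite[Section 4]{FVD}, requires access to $f(W^T\cdot)$. Its cost depends on $W$ and on the profiles, and we do not estimate it. This matters most for Theorem \ref{thm:ident}, whose queries are very ill-conditioned. Theorem \ref{thm:boot}(iii) shows that, for fixed $\eta$, some distortion growing with $m$ is needed.

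\section{Whitening by sums of squares}\label{sec:white}

For symmetric $M$ we have $\langle M,x\odot y\rangle_F=x^TMy$. Also $\|x\odot y\|_F^2=(\|x\|^2\|y\|^2+\langle x,y\rangle^2)/2$. For every orthonormal basis $u_1,\dots,u_m$ of $\R^m$ it follows that
\begin{equation}\label{eq:N}
y^TN(\tA)y=\sum_{j}\|B_jy\|^2=\sum_{k}\|P_{\tA}(u_k\odot y)\|_F^2 .
\end{equation}
In particular, $N(\tA)$ does not depend on the choice of the $B_j$.

We analyze one step, so $a_i$ and $\A$ now refer to the current coordinates. Fix $i$ and put
\[
a=\frac{a_i}{\|a_i\|},\quad b=\frac{b_i}{\|b_i\|},\quad c=\cos\theta_i,\quad s=\sin\theta_i,\quad T=\tan^2\theta_i .
\]
Write $a=cb+sz$ with a unit vector $z\perp b$. Since $b$ is orthogonal to all other weights,
\begin{equation}\label{eq:key}
Mb\in\R a\quad\text{for }M\in\A,\qquad\text{that is,}\qquad b\odot y\perp\A\quad\text{for }y\perp a .
\end{equation}
If $Q$ is positive definite, the substitution $W=Q^{-1/2}$ sends $a$ to $Q^{-1/2}a$ and $b$ to $Q^{1/2}b$, and it preserves their inner product. Marking the new quantities by a prime, we get
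\begin{equation}\label{eq:change}
1+T'=(1+T)\,(a^TQ^{-1}a)\,(b^TQb).
\end{equation}
We shall also use that $Q\succcurlyeq D\,a\otimes a$ with $D>0$ implies $a^TQ^{-1}a\le1/D$.

\subsection{Exact whitening}

\begin{thm}\label{thm:exact}
The matrix $N=N(\A)$ is positive definite, and the substitution $W=N^{-1/2}$ gives
\[
\sin\theta_i'\le\sin^3\theta_i\qquad\text{for all }i .
\]
\end{thm}
\begin{proof}
If $y^TNy=0$, then $My=0$ for all $M\in\A$, so $y=0$. Put $p=\|P_\A(a\odot b)\|_F$. By \eqref{eq:key}, $\|P_\A(b\odot y)\|_F=p\,|\langle a,y\rangle|$ for all $y$. Testing against $a\otimes a\in\A$ gives $\|P_\A(z\odot y)\|_F\ge s\,|\langle a,y\rangle|$. We apply \eqref{eq:N}, first with a basis containing $b,z$ and then with a basis containing $a$, and obtain
\begin{equation}\label{eq:exact}
N\succcurlyeq(p^2+s^2)\,a\otimes a,\qquad b^TNb=p^2 .
\end{equation}
For $M\in\A$ and $\lambda=a^TMb$ we have $Mb=\lambda a$. By the symmetry of $M$,
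\[
\|M\|_F^2\ge2\|Mb\|^2-(b^TMb)^2=\lambda^2(1+s^2).
\]
Hence $p^2\le1/(1+s^2)$, and \eqref{eq:change} yields
\[
\cos^2\theta_i'\ge c^2(1+s^2/p^2)\ge(1-s^2)(1+s^2+s^4)=1-s^6.\qedhere
\]
\end{proof}

Initially $\sin^2\theta_i\le1-\kappa^{-2}$, so all sines are at most $\varepsilon$ after $k$ steps if $3^k\ge2\kappa^2\ln(1/\varepsilon)$. An exactly known space can be transformed without further queries. In that case the iteration replaces the convex program of \cite[Section 8.3]{FVD}.

\subsection{Perturbed whitening}

Let $d(\tA,\A)\le\eta<1$, $\tP=P_{\tA}$ and $\tN=N(\tA)$. Complete $a$ to an orthonormal basis $a,u_2,\dots,u_m$. By \eqref{eq:key},
\begin{equation}\label{eq:e}
e:=\sum_{k=2}^m\|\tP(u_k\odot b)\|_F^2\le\eta^2\,\frac{m-1+s^2}{2}\le\frac{m\eta^2}{2}.
\end{equation}
This is the only place where the dimension enters the next estimate.

\begin{lem}\label{lem:step}
For $W=(I+\tN)^{-1/2}$ there is $D\in[1,3]$ such that
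\begin{equation}\label{eq:step}
T'\le T-\frac1D\Bigl(\frac{1+s^2}{2}\,T-(1+T)(e+6\eta^2)\Bigr).
\end{equation}
\end{lem}
\begin{proof}
Put $p=\|\tP(a\odot b)\|_F\le1$. By \eqref{eq:N}, $b^T\tN b=p^2+e$.

To bound $\tN$ from below, let $y=ta+y_0$ with $y_0\perp a$ and $r=\|y_0\|$. By \eqref{eq:key},
\[
\|\tP(b\odot y)\|_F\ge p|t|-\eta r .
\]
Next, $z\odot y=st\,a\otimes a+R$ with $R=t(z-sa)\odot a+z\odot y_0$. The vector $z-sa$ is orthogonal to $a$ and has length $c$. So $R\perp a\otimes a$ and $\|R\|_F\le c|t|/\sqrt2+r$. The space $\tA$ contains a unit matrix whose angle with $a\otimes a$ is at most $\arcsin\eta$. Testing against it gives
\[
\|\tP(z\odot y)\|_F\ge\sigma|t|-\eta r,\qquad\sigma:=\max\bigl\{0,\ s\sqrt{1-\eta^2}-\eta c/\sqrt2\bigr\}.
\]
By \eqref{eq:N} and the triangle inequality in $\R^2$,
\[
\sqrt{p^2+\sigma^2}\,|t|\le(y^T\tN y)^{1/2}+\sqrt2\,\eta r\le\sqrt{1+2\eta^2}\,(y^T\tN y+r^2)^{1/2}.
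\]
As $\|y\|^2=t^2+r^2$, this means
\[
I+\tN\succcurlyeq D\,a\otimes a,\qquad D:=1+\frac{p^2+\sigma^2}{1+2\eta^2}\in[1,3].
\]
Using $\sqrt2\,\eta sc\le s^2c^2/2+\eta^2$, we find
\[
\sigma^2\ge s^2(1-\eta^2)-\sqrt2\,\eta sc\ge\frac{s^2(1+s^2)}2-2\eta^2 .
\]
Moreover $D\ge1+p^2+\sigma^2-4\eta^2$. Therefore
\[
b^T(I+\tN)b=1+p^2+e\le D-\frac{s^2(1+s^2)}{2}+e+6\eta^2 .
\]
Now insert both bounds into \eqref{eq:change} and use $(1+T)s^2=T$.
\end{proof}

\subsection{Bootstrap whitening}

\begin{proof}[Proof of Theorem \ref{thm:boot}(i)]
Put $T_*=2\delta/(1-\delta)$. By \eqref{eq:e}, $e+6\eta^2\le\delta$. If $s^2<\delta$, then $T<T_*/2$ and $(1+T)\delta<T_*/2$, so \eqref{eq:step} gives $T'\le T_*$. If $s^2\ge\delta$, the bracket in \eqref{eq:step} is at least
\[
\frac{1+\delta}{2}\,T-(1+T)\delta=\frac{1-\delta}{2}(T-T_*),
\]
so $T'-T_*\le(1-\frac{1-\delta}{2D})(T-T_*)$. In both cases
\[
\max\{T'-T_*,0\}\le\Bigl(1-\frac{1-\delta}6\Bigr)\max\{T-T_*,0\}.
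\]
We iterate this, starting from $T\le\kappa^2$.
\end{proof}

In particular, every angle with $T>T_*$ decreases in every round, and an angle with $T\le T_*$ keeps this property.

\begin{proof}[Proof of Theorem \ref{thm:boot}(ii)]
Normalize the current weights and let $\sigma_1,\dots,\sigma_m$ be the singular values of their matrix $A$. Write $T_i$ and $e^{(i)}$ for the quantities $T$ and $e$ of the $i$-th weight. Since $\|b_i\|^2=1+T_i$ and $\sum_k\sigma_k^2=m$,
\begin{equation}\label{eq:total}
\mathcal T:=\sum_iT_i=\sum_k(\sigma_k-\sigma_k^{-1})^2 .
\end{equation}
Hence $\mathcal S^2=\sum_k(\sigma_k-1)^2\le\mathcal T$ and $\|A^{-1}\|^2\le2+\mathcal T$.

For an orthonormal basis $B_j$ of $\tA$, the matrices $E_j=B_j-P_\A B_j$ have Frobenius norm at most $\eta$. By \eqref{eq:key}, $(1+T_i)e^{(i)}\le\sum_j\|E_jb_i\|^2$, and so
\[
\sum_i(1+T_i)e^{(i)}\le\sum_j\|E_jA^{-T}\|_F^2\le m\eta^2(2+\mathcal T).
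\]
Lemma \ref{lem:step} gives $T_i'\le\frac56T_i+(1+T_i)(e^{(i)}+6\eta^2)$. Summing over $i$, we get
\[
\mathcal T'\le\Bigl(\frac56+(m+6)\eta^2\Bigr)\mathcal T+8m\eta^2\le\frac{11}{12}\,\mathcal T+8m\eta^2 .
\]
We iterate this, starting from $\mathcal T\le m\kappa^2$.
\end{proof}

\begin{rem}\label{rem:old}
No such theorem holds for the original rule of \cite{FVD}. Take $a_2$ parallel to $e_1+te_2$ and $a_j=e_j$ for $j\ne2$. Then $\A$ is spanned by $2e_1\odot e_2+t\,e_2\otimes e_2$ and the $e_j\otimes e_j$, $j\neq2$. For $0<t\le\eta$, dropping the term $t\,e_2\otimes e_2$ gives an admissible answer. It contains no positive definite matrix, so the first step cannot be carried out.
\end{rem}

\subsection{Random errors}

The barrier $\sqrt{2/m}$ comes from errors that are aligned with each other. Call an answer \emph{random of accuracy $\eta$} if it is spanned by
\[
\sqrt{1-\eta^2}\,B_j+\eta E_j,\qquad j=1,\dots,m,
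\]
where $(B_j)$ is an orthonormal basis of the exact space and $(E_j)$ is a uniformly random orthonormal system of symmetric matrices orthogonal to that space, drawn afresh in each round. All principal angles between the two spaces then equal $\arcsin\eta$.

\begin{thm}\label{thm:random}
There is an absolute constant $C$ such that, for random answers with $1-\eta^2\ge C/\sqrt m$, Algorithm \ref{alg:boot} satisfies
\[
\E\tan^2\theta_i^{(k)}\le\frac{C}{(1-\eta^2)\sqrt m}+\Bigl(1-\frac{1-\eta^2}6\Bigr)^k\kappa^2 .
\]
\end{thm}
\begin{proof}
The hypothesis forces $m\ge C^2$, so $m$ is large. We condition on the past and put $N=N(\A)$ and $Q=(1+\eta^2)I+(1-\eta^2)N$. The squares of an orthonormal basis of all symmetric matrices add up to $\frac{m+1}2I$, and $\A^\perp$ has dimension $n=m(m-1)/2$. Hence $\E\sum_jE_j^2=\frac mn(\frac{m+1}2I-N)$, and
\[
\bar Q:=\E(I+\tN)=Q+\frac{2\eta^2}{m-1}(I-N).
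\]
Since $1-\eta^2\ge m^{-1/2}$, the quadratic forms of $\bar Q$ and $Q$ agree up to a factor $1+O(m^{-1/2})$.

Let $y^T\bar Qy=1$. Then $\|y\|\le1$, so $(y^T\tN y)^{1/2}$ is a $1$-Lipschitz function of $(E_j)$ with mean square at most $1$. We apply (A3) of the Appendix, with $t$ a large multiple of $m^{-1/2}$, on a $\frac14$-net of the unit sphere of the norm $(y^T\bar Qy)^{1/2}$. Such a net with at most $9^m$ points exists, and it controls every quadratic form up to a factor $2$. Thus, outside an event of probability $\lesssim\exp(-m)$,
\[
(1-\rho)Q\preccurlyeq I+\tN\preccurlyeq(1+\rho)Q,\qquad\rho\lesssim m^{-1/2}.
\]
By \eqref{eq:exact}, $(a^TQ^{-1}a)(b^TQb)\le1-(1-\eta^2)s^2/3$. On the exceptional event we use $\tr\tN=m$, which gives $1+T'\le(1+m)(1+T)$. Now \eqref{eq:change} yields
\[
\E T'\le\Bigl(1-\frac{1-\eta^2}{3}\Bigr)T+\frac{C_1}{\sqrt m}(1+T)
\]
with an absolute constant $C_1$. Take $C\ge6C_1$ and iterate.
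\end{proof}

\section{Magnification}\label{sec:zoom}

In this and the next section $m\ge4$ and $\eta<1/\sqrt2$. The letter $L$ stands for $(m\kappa)^C$, where the absolute constant $C$ may change from one occurrence to the next.

Fix a unit vector $v$ with
\begin{equation}\label{eq:v}
|\langle a_i,v\rangle|\ge1/L\qquad\text{for all }i,
\end{equation}
and define $\Phi:\R^m\to\R^m$ by $(\Phi x)_i=\langle a_i,x\rangle/\langle a_i,v\rangle$. Then $\Phi v=\one$, $\Phi^{-1}e_i=\langle a_i,v\rangle b_i$ and $\|\Phi\|,\|\Phi^{-1}\|\le L$. Products of vectors are taken entrywise. For a unit vector $x\perp v$ put
\[
y=\Phi^{-1}\bigl((\Phi x)^2\bigr),\qquad Z=\{v,x\}^\perp .
\]
If $M=\sum_i\lambda_ia_i\otimes a_i$, then $Mv=\sum_i\lambda_i\langle a_i,v\rangle a_i$. Therefore
\begin{equation}\label{eq:y}
\|M\|_F\le L\|Mv\|\quad\text{and}\quad x^TMx=\langle y,Mv\rangle\qquad\text{for all }M\in\A .
\end{equation}
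Our aim is to find the line through $P_Zy$. Define $\beta<\pi/4$ by $\sin\beta=(\eta+1/\sqrt2)/2$, and let $0<\tau<1$.

\begin{lem}\label{lem:line}
Assume $\|P_Zy\|\ge\tau$ and let $U:Z\to Z$ be invertible. One query yields a line in $Z$ whose angle with the line through $UP_Zy$ is at most $\beta$.
\end{lem}
\begin{proof}
\emph{Step 1. The query.} Let $n$ be the unit vector along $UP_Zy$, and let $\omega=\max\{\|U\|,\|U^{-1}\|\}$. For $t\ge1$ we take
\[
W=t^3\,v\otimes v+t^2\,x\otimes x+U^{-T}P_Z ,
\]
and we compare $W\A W^T$ with the $m$-dimensional space
\[
\mathcal L=\spn\{v\otimes v,\ v\odot x,\ x\otimes x\}\oplus\{v\odot z: z\in Z,\ z\perp n\}.
\]
Let $M\in\A$ and $\|WMW^T\|_F=1$. Then
\[
|v^TMv|\le t^{-6},\quad|x^TMv|\le t^{-5},\quad|x^TMx|\le t^{-4},\quad\|P_ZMv\|\le\omega t^{-3}.
\]
By \eqref{eq:y}, $\|M\|_F\le L\omega t^{-3}$. So the $(Z,x)$ and $(Z,Z)$ blocks of $WMW^T$ have norm at most $L\omega^3/t$. The $(Z,v)$ block is $t^3U^{-T}P_ZMv$. By \eqref{eq:y}, its inner product with $UP_Zy$ equals
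\[
t^3\bigl(x^TMx-\langle y,v\rangle\,v^TMv-\langle y,x\rangle\,x^TMv\bigr),
\]
which has modulus at most $L/t$. Since $\|UP_Zy\|\ge\tau/\omega$, (A1) gives $d(W\A W^T,\mathcal L)\le L\omega^3/(\tau t)$. This bound involves only known quantities. We choose $t$ so that it is at most $\sin\beta-\eta$. Then the answer satisfies $d(\tA,\mathcal L)\le\sin\beta$.

\emph{Step 2. The line.} Define a symmetric operator $R$ on $Z$ by
\[
z^TRz=\|z\|^2-4\|P_{\tA}(v\odot z)\|_F^2 .
\]
Since $\|v\odot z\|_F^2=\|z\|^2/2$, we have $\|R\|\le1$. From $v\odot n\perp\mathcal L$ we get $n^TRn\ge\cos2\beta>0$. For unit vectors $z\perp n$ in $Z$ we have $v\odot z\in\mathcal L$, and so $z^TRz\le-\cos2\beta$.

Let $\tilde n=\cos\varphi\,n+\sin\varphi\,z$, with such a $z$ and $0\le\varphi\le\pi/2$, be an eigenvector for the largest eigenvalue $\mu\in(0,1]$ of $R$. Multiplying $R\tilde n=\mu\tilde n$ by $\cos\varphi\,n-\sin\varphi\,z$ gives
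\[
\mu\cos2\varphi=\cos^2\varphi\;n^TRn-\sin^2\varphi\;z^TRz\ge\cos2\beta .
\]
Hence $\varphi\le\beta$, and we return the line through $\tilde n$.
\end{proof}

Step 2 is a double-angle argument in the style of Davis and Kahan \cite{DK}. We now alternate coarse measurements with magnifications, much as in phase estimation \cite{Kit}.

\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{algorithm}\label{alg:zoom}
Let $U_0$ be the identity on $Z$. For $j=0,\dots,k-1$:
\begin{itemize}
\item apply the construction of Lemma \ref{lem:line} to $U_j$, and let $P$ project onto the resulting line;
\item put $U_{j+1}=\bigl(P+\cot\beta\,(I-P)\bigr)U_j$.
\end{itemize}
Return a unit vector $z_x\in Z$ that minimizes $\|U_kz_x\|$.
\end{algorithm}
\end{minipage}}\medskip

\begin{lem}\label{lem:zoom}
With $k\lesssim(1-2\eta^2)^{-2}\log(L/\tau)$ queries, Algorithm \ref{alg:zoom} achieves $\dist(P_Zy,\R z_x)\le\tau$.
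\end{lem}
\begin{proof}
If $\|P_Zy\|<\tau$, any output will do. Otherwise let $n_0=P_Zy/\|P_Zy\|$. By Lemma \ref{lem:line} and $\cot\beta>1$, each step multiplies $\|U_jn_0\|^2$ by at most
\[
\cos^2\beta+\cot^2\beta\,\sin^2\beta=2\cos^2\beta .
\]
It multiplies the area of every parallelogram by at least $\cot\beta$. Hence
\[
(\cot\beta)^k\|n_0\wedge z_x\|\le\|U_kn_0\|\,\|U_kz_x\|\le\|U_kn_0\|^2\le(2\cos^2\beta)^k,
\]
that is, $\|n_0\wedge z_x\|\le(\sin2\beta)^k$. Finally, $\|y\|\le L$ and $\ln(1/\sin2\beta)\ge\frac12\cos^22\beta\ge\frac18(1-2\eta^2)^2$.
\end{proof}

\section{Identification of weights}\label{sec:ident}

\subsection{Recovering the squaring map}

Let $H=v^\perp$. For $x\in H$ let $\xi(x)$ be the orthogonal projection of $\Phi x$ onto $\one^\perp$. Then $\xi:H\to\one^\perp$ is an isomorphism with inverse $P_H\Phi^{-1}$, and both have norm at most $L$. Define a symmetric bilinear map $\Gamma:H\times H\to H$ by
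\[
\Gamma(x,z)=P_H\Phi^{-1}\bigl(\xi(x)\xi(z)\bigr).
\]
We write $\Gamma_x=\Gamma(x,\cdot)$ and measure bilinear maps in the Frobenius norm. The operator $\xi\Gamma_x\xi^{-1}$ is the compression of $\operatorname{diag}(\xi(x))$ to $\one^\perp$. The projection onto $\one^\perp$ has entries $\delta_{ij}-1/m$, so
\begin{equation}\label{eq:trace}
\tr\Gamma_x=0,\qquad\tr(\Gamma_x\Gamma_z)=\frac{m-2}{m}\langle\xi(x),\xi(z)\rangle .
\end{equation}
In particular $1/L\le\|\Gamma\|_F\le L$. Moreover $\Gamma(x,x)-y\in\spn\{v,x\}$. Thus Lemma \ref{lem:zoom} provides, for each unit $x\in H$, a plane
\begin{equation}\label{eq:plane}
\Pi_x=\spn\{x,z_x\}\qquad\text{with}\qquad\dist(\Gamma(x,x),\Pi_x)\le\tau .
\end{equation}
The next lemma will show that these planes determine $\Gamma$ up to a factor.

\begin{lem}\label{lem:rigid}
Let $F_1,\dots,F_m$ be quadratic forms in $\zeta\in\R^m$, $m\ge4$. Suppose that the $4\times4$ minors of the matrix with rows $(1,\zeta_i,\zeta_i^2,F_i(\zeta))$ have all coefficients bounded by $\tau$. Then there are a number $c$, a linear form $\ell$ and a quadratic form $q$ such that all coefficients of all $F_i-c\zeta_i^2-\ell\zeta_i-q$ are $\lesssim\tau$ in modulus.
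\end{lem}
\begin{proof}
Fix $k\ge4$ and consider the linear map sending $(F_1,F_2,F_3,F_k)$ to the corresponding minor. If the minor vanishes, then $F_i=c\zeta_i^2+\ell\zeta_i+q$ for these four indices, with rational functions $c,\ell,q$ that are homogeneous of degrees $0,1,2$. Here $c$ is the second divided difference at any three of the four nodes. Its denominator divides four Vandermonde products which have no common factor, so $c$ is constant. Then the denominator of $\ell$ divides both $\zeta_1-\zeta_2$ and $\zeta_1-\zeta_3$, so $\ell$ and $q$ are polynomials. This describes the kernel.

Sort all monomials by their factor in the variables other than $\zeta_1,\zeta_2,\zeta_3,\zeta_k$. This factor has degree $0$, $1$ or $2$. Accordingly our map is a direct sum of copies of three finite-dimensional maps that do not depend on $m$. So $(F_1,F_2,F_3,F_k)$ differs coefficientwise by $O(\tau)$ from an element of the kernel, given by some $(c_k,\ell_k,q_k)$.

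The map $(c,\ell,q)\mapsto(c\zeta_i^2+\ell\zeta_i+q)_{i=1,2,3}$ is injective and splits in the same manner. Hence each $(c_k,\ell_k,q_k)$ differs coefficientwise by $O(\tau)$ from $(c_4,\ell_4,q_4)$, and this triple has the required property.
\end{proof}

Fix an orthonormal basis of $H$. Let $X$ be the set of normalized sums of one to five basis vectors, repetitions allowed. Then $|X|\le m^5$. By the polarization formula, a homogeneous polynomial of degree five that is bounded by $\tau$ on $X$ has coefficients $\lesssim\tau$.

\begin{lem}\label{lem:Gamma}
Among the symmetric bilinear maps of norm one with $\tr\widetilde\Gamma_x=0$ for all $x$, let $\widetilde\Gamma$ minimize $\sum_{x\in X}\dist(\widetilde\Gamma(x,x),\Pi_x)^2$. Then $\|\widetilde\Gamma-c\Gamma\|_F\le L\tau$ for some $c\in\R$.
\end{lem}
\begin{proof}
The map $\Gamma/\|\Gamma\|_F$ is admissible by \eqref{eq:trace}. By \eqref{eq:plane}, for $x\in X$ the three vectors $x$, $\Gamma(x,x)$ and $\widetilde\Gamma(x,x)$ therefore lie within $L\tau$ of one plane. So the quintic polynomial $x\wedge\Gamma(x,x)\wedge\widetilde\Gamma(x,x)$ has coefficients bounded by $L\tau$.

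For $\zeta\in\R^m$ put $x=P_H\Phi^{-1}\zeta$ and $F(\zeta)=\xi(\widetilde\Gamma(x,x))$. Then $\xi(x)-\zeta\in\R\one$ and $\xi(\Gamma(x,x))-\zeta^2\in\spn\{\one,\zeta\}$, so
\[
\one\wedge\zeta\wedge\zeta^2\wedge F(\zeta)=\one\wedge\xi(x)\wedge\xi(\Gamma(x,x))\wedge\xi(\widetilde\Gamma(x,x)).
\]
Hence Lemma \ref{lem:rigid} applies with $L\tau$ in place of $\tau$. We restrict its conclusion to $\zeta=\xi(x)$ and apply $P_H\Phi^{-1}$, which annihilates $\one$. This gives a linear form $\ell$ on $H$ such that
\[
\widetilde\Gamma(x,z)=c\,\Gamma(x,z)+\tfrac12\bigl(\ell(x)z+\ell(z)x\bigr)
\]
up to a bilinear map of norm at most $L\tau$. The trace in $z$ of the last term is $m\ell(x)/2$, while $\widetilde\Gamma_x$ and $\Gamma_x$ have trace zero. So $\|\ell\|\le L\tau$.
\end{proof}

The minimizer $\widetilde\Gamma$ is a singular vector of a matrix of size polynomial in $m$.

\subsection{Recovering the weights}

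We finish by diagonalizing a random slice, a standard device in tensor decomposition \cite{LRA}.

\begin{proof}[Proof of Theorem \ref{thm:ident}(i)]
We take $\tau=\varepsilon(m\kappa)^{-C}$ with a sufficiently large absolute constant $C$.

\emph{Step 1. Random choices.} Draw unit vectors $v,v'$ uniformly and independently, and then uniform unit vectors $u\perp v$ and $u'\perp v'$. Put $\hat b_i=b_i/\|b_i\|$. For $i\ne j$ we have $\|\hat b_i\wedge\hat b_j\|\ge1/L$. Given \eqref{eq:v}, the vector $\Phi^T(e_i-e_j)$ lies in $H$ and has norm at least $1/L$. We apply (A4) $O(m^2)$ times. With probability at least $1-1/m$,
\begin{itemize}
\item $v$ satisfies \eqref{eq:v} and the entries of $\xi(u)$ are $1/L$-separated;
\item the same holds for $v'$ and $u'$;
\item $\|v\wedge v'\wedge\hat b_i\wedge\hat b_j\|\ge1/L$ for all $i\ne j$.
\end{itemize}
This event does not depend on the answers, and we assume it from now on.

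\emph{Step 2. The dual weights modulo $v$.} Run Algorithm \ref{alg:zoom} for each $x\in X$ and compute $\widetilde\Gamma$. The number $c$ in Lemma \ref{lem:Gamma} satisfies $1/L\le|c|\le L$. On $\R\oplus H$ form the operator
\[
(\lambda,z)\mapsto\Bigl(\frac{\tr(\widetilde\Gamma_u\widetilde\Gamma_z)}{m-2},\ \lambda u+\widetilde\Gamma(u,z)\Bigr).
\]
It is within $L\tau$ of the same operator built from $c\Gamma$. By \eqref{eq:trace}, the isomorphism $(\lambda,z)\mapsto(\lambda/c)\one+\xi(z)$, whose condition number is at most $L$, turns the latter into $c\operatorname{diag}(\xi(u))$. Its eigenvectors are therefore
\[
\bigl(c/m,\ P_H\Phi^{-1}e_i\bigr),\qquad i=1,\dots,m .
\]
The second component is parallel to $P_Hb_i$ and has norm at least $1/L$. By (A2) we obtain the planes $V_i=\spn\{v,b_i\}$ with error at most $L\tau$, in some order. In the same way we obtain the planes $V_i'=\spn\{v',b_i\}$.

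\emph{Step 3. Intersection.} The exterior product of orthonormal bases of $V_i$ and $V_j'$ vanishes for $i=j$ and has norm at least $1/L$ for $i\ne j$. So the two lists can be matched.

The vector $b_i$ spans the kernel of $2I-P_{V_i}-P_{V_i'}$. All other eigenvalues of this matrix are at least $1/L$, because $\|v\wedge v'\wedge\hat b_i\|\ge1/L$. Hence we find $\pm\hat b_i$ with error at most $L\tau$. The matrix with these columns has an inverse of norm at most $L$, whose normalized rows are $\pm a_i$ up to an error $L\tau\le\varepsilon$.

Algorithm \ref{alg:zoom} was run at most $2m^5$ times, so Lemma \ref{lem:zoom} gives the number of queries.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Stationary procedures}

\begin{proof}[Proof of Theorem \ref{thm:boot}(iii)]
Let $u=\one/\sqrt m$ and $A_t=I-(1-t)\,u\otimes u$ with $0<t\le1$. As weights we take the normalized columns of $A_t$. Then $\A=A_t\mathcal DA_t$, where $\mathcal D$ is the space of diagonal matrices. For $M\in\mathcal D$ we have $\|Mu\|^2=\|M\|_F^2/m$ and
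\[
\|M-A_tMA_t\|_F^2=(1-t^2)^2(u^TMu)^2+2(1-t)^2\|P_{u^\perp}Mu\|^2 .
\]
By (A1), $d(\mathcal D,\A)\le\min\{\sqrt2,\,2(1-t)\}/\sqrt m$. Also by (A1), a matrix $W$ of condition number at most $K$ increases this distance by a factor of at most $K^2$. So whenever
\begin{equation}\label{eq:fool}
K^2\min\{\sqrt2,\,2(1-t)\}\le\eta\sqrt m,
\end{equation}
the adversary may answer $W\mathcal DW^T$ throughout. The procedure then behaves as it does for the weights $e_1,\dots,e_m$, and all its matrices have condition number at most $K$.

The columns of $A_t$ have squared length $(m-1+t^2)/m\ge t$. After normalization, the smallest singular value is thus at most $\sqrt t$. By symmetry and \eqref{eq:total}, all $\theta_i$ tend to $\pi/2$ as $t\to0$. A matrix of condition number at most $K$ changes $\cos\theta_i$ by a factor of at most $K$. If $\eta\ge K^2\sqrt{2/m}$, then \eqref{eq:fool} holds for all $t$, which proves the first claim.

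For the second claim take $K=1$ and $1-t=\eta\sqrt m/2$. Then $\mathcal S$ never changes, and $\mathcal S\ge1-\sqrt t\ge\eta\sqrt m/4$.
\end{proof}

\subsection{Arbitrary procedures}

\begin{proof}[Proof of Theorem \ref{thm:ident}(ii)]
For any two subspaces of equal dimension, the bisectors of their pairs of principal vectors span a third subspace within distance $\sin(\pi/4)$ of both. So for any two systems of weights, every query has an answer that is admissible for both.

We use the system $e_1,\dots,e_m$ and the system in which $e_1,e_2$ are replaced by the normalizations of $p=e_1+e_2$ and $q=e_1+(1+t)e_2$. With common answers, the output $W$ has the same distribution in both cases. Let $[x,y]$ denote the sine of the angle between $Wx$ and $Wy$. Since $W$ multiplies all areas in $\spn\{e_1,e_2\}$ by the same factor,
\[
[e_1,e_2]\,[p,q]=t\,[e_1,p]\,[e_2,q]\le t .
\]
Hence every $W$ leaves $\cos\theta_1\le\sqrt t$ for at least one of the two systems.
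\end{proof}

\begin{prop}\label{prop:rounds}
Let $m\ge2$, $\kappa\ge2$ and $0<\eta<1$. Suppose that a procedure makes $k$ queries and, whenever $\|A^{-1}\|\le\kappa$, achieves $\max_i\theta_i\le\pi/4$ with probability at least $1/2$. Then
\[
k\ge\frac{\log(\lfloor\kappa\rfloor/8)}{3\log(3/\eta)} .
\]
\end{prop}
\begin{proof}
Let $n=\lfloor\kappa\rfloor$ and $u_j=\cos(\pi j/n)e_1+\sin(\pi j/n)e_2$. The $n$ systems $(u_{j-1},u_j,e_3,\dots,e_m)$ have smallest singular value $\sqrt2\sin(\pi/(2n))\ge1/\kappa$. For every $W$, the lines through the $Wu_j$ cut a projective line of length $\pi$ into $n$ arcs. Success for the $j$-th system requires its arc to have length at least $\pi/4$. So one output serves at most four systems.

For a given query, the $n$ exact spaces contain a common space of dimension $m-2$ and lie in a common space of dimension $m+1$. Each is therefore described by a unit normal vector in a fixed three-dimensional space. The adversary rounds this vector to an $\eta$-net of the sphere with at most $(3/\eta)^3$ points, which gives an admissible answer. For fixed random choices there are then at most $(3/\eta)^{3k}$ different outputs. Averaging over the random choices gives $n/2\le4(3/\eta)^{3k}$.
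\end{proof}

\section{Appendix}

We used the following standard facts. For (A1) see \cite{SS}, and for (A3) see \cite[Chapter 5]{Mec}.

\begin{itemize}
\item[(A1)] For subspaces $V,V'$ of equal dimension, $\|P_V-P_{V'}\|$ is the sine of the largest principal angle. It equals the largest distance of a unit vector of $V$ from $V'$.

\item[(A2)] Let $M=V\Lambda V^{-1}$, with $V$ real and $\Lambda$ real diagonal with $\gamma$-separated entries. Put $\chi=\|V\|\|V^{-1}\|$. If $E$ is real and $\|E\|\le\gamma/(4\chi)$, then $M+E$ has simple real eigenvalues. The sine of the angle between corresponding eigenvectors of $M$ and $M+E$ is at most $2\chi^2\|E\|/\gamma$.

Indeed, by the Bauer--Fike theorem and continuity, exactly one eigenvalue $\mu$ lies within $\gamma/4$ of each entry of $\Lambda$. A corresponding unit eigenvector $w$ of $\Lambda+V^{-1}EV$ satisfies $\|(\Lambda-\mu)w\|\le\chi\|E\|$.

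\item[(A3)] Let $F\ge0$ be a function of a uniformly random orthonormal system of $m<n$ vectors in $\R^n$, and let $F$ be $1$-Lipschitz in the Frobenius norm. Then $\mathbb P\bigl(|F-(\E F^2)^{1/2}|\ge t\bigr)\le C\exp(-nt^2/C)$ with an absolute constant $C$.

\item[(A4)] If $u$ is uniform on the unit sphere of $\R^n$, $n\ge3$, and $w$ is a fixed unit vector, then $\mathbb P(|\langle u,w\rangle|\le t)\le t\sqrt n$.
\end{itemize}

\end{document}
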